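# Incorporating More than the Input Covariance into Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear hypotheses, the augmented error of Cataltepe and Magdon-Ismail uses unlabeled inputs only through their covariance matrix. We determine how much more the whole input distribution can give, for linear targets of bounded signal power in $d\ge2$ dimensions and Gaussian noise of known variance. Knowing the distribution can lower the worst-case expected excess test error by a factor $d/4+O(\sqrt d)$, and never by more. If the learner that knows it must be linear in the labels, the supremum of this factor is exactly $(1+\sqrt d)^2/4$. The number of examples needed for error $\epsilon\le1/100$ can fall by a factor of order $\ln(d/\epsilon)/\ln(1/\epsilon)$, and never by more. The lower bounds hold for every learner that knows only the covariance, or any fixed number of moments. A rescaled augmented solution matches them.

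## 1 Introduction

We study what is lost when a learner keeps only the covariance of its inputs. Cataltepe and Magdon-Ismail [3] add to the training error a term computed from the test inputs. For linear hypotheses this term depends on one matrix of second moments, so their method treats a known input distribution and a known covariance in the same way. When the target is linear, this looks harmless: the covariance determines the test error of every linear hypothesis, and the distribution of the labels given the inputs does not involve the input distribution at all.

In this paper, we show that the loss can be of the order of the dimension, and we find its sharp leading constant. Throughout, the target is linear with bounded signal power, the noise is Gaussian with known variance, and a learner is judged on its worst target. The input distribution is arbitrary. Our hard distributions depend on the number of examples.

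Earlier work on the known covariance case includes Yuval and Rosset [13], who show that mixing it into least squares lowers the prediction error, and Dicker [5], who shows that ridge regression is asymptotically minimax for Gaussian inputs. Mourtada [8] shows that for unbounded targets least squares is exactly minimax under every nondegenerate input distribution, so that knowing the distribution gives nothing.

The closest work is that of Pathak, Wainwright and Xiao [9]. They determine the minimax error over an ellipsoid, up to a constant, for each input distribution, and attain it with a ridge penalty that depends on that distribution. We prove that this dependence cannot be removed, and find what it is worth.

For binary classification, Darnstädt, Simon and Szörényi [4] and Golovnev, Pál and Szörényi [7] show that knowing the distribution saves labels, by a logarithmic factor in [7]. There the distribution reveals the error metric, and the hard distributions of [7] already differ in their means. Here the error metric is known to every learner. Brown [2] found a related effect of the input distribution on admissibility.

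In section 2, we define the two kinds of learner. Section 3 gives the example and the lower bound. Section 4 gives the matching upper bound and treats the number of examples. Section 5 shows how to obtain the gain from unlabeled inputs. Section 6 covers higher moments and nonlinear hypotheses.

## 2 Incorporating the Input Distribution into Learning

Inputs are drawn i.i.d. from a distribution $P$ on $\mathbb R^d$, $d\ge2$, with mean zero and a known nonsingular covariance. We choose coordinates in which $\langle\mathbf x\mathbf x^T\rangle=I$, where $\langle\cdot\rangle$ denotes expectation. Let $X_{d\times N}$ hold the training inputs. The labels are
$$\mathbf f=X^T\mathbf w^*+\mathbf e,\qquad \mathbf e\sim\mathcal N(0,\sigma^2I),\qquad \|\mathbf w^*\|\le1,$$
with $\mathbf e$ independent of $X$ and $\sigma>0$ known. The last condition says that the signal power $\langle(\mathbf w^{*T}\mathbf x)^2\rangle$ is at most 1.

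On a new input from $P$, the hypothesis $\mathbf v$ has test error $\sigma^2+\|\mathbf v-\mathbf w^*\|^2$. The **risk** of a possibly randomized learner $\hat{\mathbf w}$ is therefore defined as
$$R_N(\hat{\mathbf w},P)=\sup_{\|\mathbf w^*\|\le1}\left\langle\|\hat{\mathbf w}-\mathbf w^*\|^2\right\rangle .$$

An **informed learner** may depend on $P$. Let $R_N^*(P)$ be the infimum of the risk over informed learners, and $R_N^{lin}(P)$ the infimum over those that are linear in $\mathbf f$. A **covariance-only learner** may depend on $d$, $N$ and $\sigma$, but not on $P$. The **gain** from knowing the distribution is
$$\rho_N=\inf_{\hat{\mathbf w}}\sup_P\frac{R_N(\hat{\mathbf w},P)}{R^*_N(P)},\qquad \rho_N^{lin}=\inf_{\hat{\mathbf w}}\sup_P\frac{R_N(\hat{\mathbf w},P)}{R^{lin}_N(P)} .$$
Both infima are over all covariance-only learners, linear or not. Clearly $\rho_N\ge\max(1,\rho_N^{lin})$.

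With known covariance, the augmented error of [3] is
$$E_\alpha(\mathbf v)=\frac1N\|X^T\mathbf v-\mathbf f\|^2+\alpha\,\mathbf v^T\left(I-\frac{XX^T}N\right)\mathbf v .$$
For $0<\alpha<1$ let $\mathbf w_\alpha$ be its minimizer, and write $A=XX^T/\sigma^2$. The **rescaled augmented solution** is the ridge estimator
$$\hat{\mathbf w}_\lambda=(1-\alpha)\mathbf w_\alpha=(A+\lambda I)^{-1}\frac{X\mathbf f}{\sigma^2},\qquad\text{where }\ \frac{\alpha}{1-\alpha}=\frac{\lambda\sigma^2}N. \tag{1}$$
To first order in $\alpha$, the choice $\lambda=d$ is the one recommended in Theorem 2 of [3] for signal power 1.

## 3 An Input Distribution for Which the Covariance Is Not Enough

Let $\mathbf b_1,\dots,\mathbf b_d$ be the standard basis and $\mathbf 1$ their sum. Put
$$\mathbf u=\frac{\mathbf 1}{\sqrt d},\qquad\gamma=1+\frac1{\sqrt d},\qquad L=I-\frac{\mathbf u\mathbf u^T}{\gamma}.$$
The matrix $L$ has eigenvalue $\eta=1/(1+\sqrt d)$ along $\mathbf u$ and eigenvalue 1 elsewhere. For every $\mathbf z$,
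$$L^{-1}\mathbf z=\mathbf z+(\mathbf 1^T\mathbf z)\mathbf u,\qquad\|L^{-1}\mathbf z\|^2=\|\mathbf z\|^2+(2\gamma-1)(\mathbf 1^T\mathbf z)^2. \tag{2}$$

Let $0<q,\delta\le\frac12$ and $0<\tau\le1$. We call a distribution with mean zero and covariance $I$ **oblique** if it consists of:

- the **common inputs** $\pm\sqrt{\tau d/q}\,L\mathbf b_i$, $i=1,\dots,d$, each with probability $q/(2d)$;
- **rare inputs** of total probability $\delta$, whose lengths differ from that of the common inputs;
- the origin, with the remaining probability.

The common inputs contribute $\tau L^2$ to the covariance. Until section 6 we take $\tau=1$, $\delta\le q/(2d)$, and two equally likely rare inputs $\pm\sqrt{(1-\eta^2)/\delta}\,\mathbf u$. These are longer than the common inputs and bring the covariance to $I$.

A sample of $n$ inputs misses the $i$-th pair of common inputs with probability
$$p_n=(1-q/d)^n .$$
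If it also has no rare input, its labels say nothing about the direction $L^{-1}\mathbf b_i=\mathbf b_i+\mathbf u$. All $d$ of these directions lean toward $\mathbf u$. A covariance-only learner therefore errs on the target $\mathbf u$ whichever pair is missing. An informed learner can arrange that each missing pair harms a different target.

For an orthogonal matrix $O$, let $P_O$ be the distribution of $O\mathbf x$. It has the same covariance and the same informed risks as $P$.

**Lemma 1:** Let $P$ be oblique. Suppose a learner knows $P$ but not $O$, and receives $N$ examples and $K\ge0$ extra unlabeled inputs from $P_O$. With $n=N+K$,
$$\sup_O R_N(\hat{\mathbf w},P_O)\ \ge\ (1-2n\delta)\,\frac{\gamma d\,p_n}{2+\gamma d\,p_n}.$$

**Proof:** Draw $\mathbf x_1,\dots,\mathbf x_n$ from $P$, and independently draw $O$ uniformly from the orthogonal group. Use the inputs $O\mathbf x_j$ and the target $O\mathbf u$. The labels $\mathbf u^T\mathbf x_j+e_j$ do not depend on $O$.

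Let $\Pi$ project onto the orthogonal complement of $\mathbf x_1,\dots,\mathbf x_n$, and let $O'=O(I-2\Pi)$. Given the $\mathbf x_j$ and the noise, $O'$ is also uniform, and it produces exactly the same data as $O$. The targets $O\mathbf u$ and $O'\mathbf u$ are at distance $2\|\Pi\mathbf u\|$. Hence the average error is
$$\tfrac12\left\langle\|\hat{\mathbf w}-O\mathbf u\|^2+\|\hat{\mathbf w}-O'\mathbf u\|^2\right\rangle\ge\left\langle\|\Pi\mathbf u\|^2\right\rangle .$$

Let $S$ be the set of missing indices if no rare input occurs, and let $S$ be empty otherwise. Put $k=|S|$ and $\mathbf v=L^{-1}\sum_{i\in S}\mathbf b_i$. Then $\Pi\mathbf v=\mathbf v$, and by (2),
$$\mathbf u^T\mathbf v=\gamma k,\qquad\|\mathbf v\|^2=2\gamma k+(2\gamma-1)k(k-1).$$
The first two factorial moments of $k$ satisfy
$$\langle k\rangle=d\left(1-\tfrac qd-\delta\right)^n\ge(1-2n\delta)\,d\,p_n,$$
$$\langle k(k-1)\rangle=d(d-1)\left(1-\tfrac{2q}d-\delta\right)^n\le d\,p_n\langle k\rangle .$$
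Since $2\gamma-1\le\gamma^2$, we get $\langle\|\mathbf v\|^2\rangle\le\gamma(2+\gamma d\,p_n)\langle k\rangle$. The Cauchy–Schwarz inequality gives $\gamma^2\langle k\rangle^2\le\langle\|\Pi\mathbf u\|^2\rangle\langle\|\mathbf v\|^2\rangle$, and the lemma follows. $\square$

**Lemma 2:** Let $P$ be oblique and $\kappa=7d\sigma^2/(\tau N)$. Then
$$R_N^{lin}(P)\le2\gamma\,p_N+\kappa, \tag{3}$$
$$R_N^{lin}(P)\le\frac2\gamma\,p_N+d^2p_N^2+6\kappa. \tag{4}$$

**Proof:** Let $\boldsymbol\theta=L\mathbf w^*$. After scaling, each label of the $i$-th pair measures $\theta_i$ with variance $q\sigma^2/(\tau d)$. Let $n_i$ be the number of these measurements and $\hat\theta_i$ their average, with $\hat\theta_i=0$ if $n_i=0$. Take $\hat{\mathbf w}=L^{-1}\hat{\boldsymbol\theta}$. Given $X$, we split the expected error into squared bias and variance.

Since $n_i$ is binomial, $\langle 1_{n_i>0}/n_i\rangle\le\langle2/(n_i+1)\rangle\le2d/(qN)$. Also $\|L^{-1}\mathbf b_i\|^2=2\gamma$. So the expected variance is at most $4\gamma d\sigma^2/(\tau N)\le\kappa$.

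The bias is $-L^{-1}\sum_{i:n_i=0}\theta_i\mathbf b_i$. Two given indices are both missing with probability $p'=(1-2q/d)^N\le p_N^2$. By (2), the expected squared bias is
$$p_N\|\boldsymbol\theta\|^2+(2\gamma-1)\left[(p_N-p')\|\boldsymbol\theta\|^2+p'(\mathbf 1^T\boldsymbol\theta)^2\right]\le2\gamma p_N\|L^{-1}\boldsymbol\theta\|^2\le2\gamma p_N .$$
This proves (3).

For (4) we modify the learner in two cases. If two or more indices are missing, it returns 0. This costs at most $d^2p_N^2$. If only $i$ is missing, it returns $Q_i\hat{\mathbf w}$, where
$$Q_i=I-(\mathbf b_i+\mathbf u)\mathbf b_i^T/\gamma .$$
Since $Q_i(\mathbf b_i+\mathbf u)=0$, the bias becomes $-w_i^*(\mathbf b_i+\mathbf u)/\gamma$, whose squared length is $2w_i^{*2}/\gamma$. This case has probability at most $p_N$ for each $i$, so the total contribution is at most $2p_N/\gamma$. The variance is multiplied by at most $\|Q_i\|^2\le(1+\sqrt2)^2<6$. $\square$

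**Theorem 1:** Let $d\ge2$ and $\sigma>0$.

(a) If $N\ge2d\ln d$, there is a distribution $P$ with $\|\mathbf x\|^2\le8N$ such that
$$R_N^{lin}(P)\le\frac4d+\frac{7d\sigma^2}N,$$
while every covariance-only learner has risk at least $1/4$ on some $P_O$.

(b) $\liminf_{N\to\infty}\rho_N^{lin}\ge(1+\sqrt d)^2/4$.

**Proof:** (a) Choose $q$ so that $p_N=1/d$, and let $\delta=1/(8N)$. Then $\frac{\ln d}{2N}\le\frac qd\le\frac{\ln d}N$, so $q\le\frac12$ and $\delta\le q/(2d)$. The upper bound is (3). Lemma 1 gives the lower bound $\frac34\cdot\frac\gamma{2+\gamma}>\frac14$.

(b) Choose $q$ so that $p_N=N^{-1/2}$, and let $\delta=N^{-2}$. These values are allowed for large $N$. Lemma 1 gives $(1-o(1))\gamma d\,p_N/2$, and (4) gives $(1+o(1))2p_N/\gamma$. The ratio tends to $\gamma^2d/4=(1+\sqrt d)^2/4$. $\square$

With $N=\lceil2d\ln d\rceil$ and $\sigma^2\le N/d^2$, part (a) gives a gain of order $d$ on inputs whose squared length is only $O(\ln d)$ times its mean.

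## 4 Optimality of the Augmented Solution

Now we prove that no input distribution is worse than the example.

**Theorem 2:** For every $P$, $N$ and $\sigma>0$, and every $1\le\lambda\le d$,
$$R_N(\hat{\mathbf w}_\lambda,P)\le\frac{(1+\sqrt d)^2}4R_N^{lin}(P),\qquad R_N(\hat{\mathbf w}_\lambda,P)\le\frac{(7+\sqrt d)^2}4R_N^*(P).$$

The proof needs lower bounds on the informed risk. For $\Omega\succ0$, let
$$\Phi(\Omega)=\left\langle tr\,(\Omega^{-1}+A)^{-1}\right\rangle .$$
This functional, and part (a) below up to its constant, are from [9]. Part (b) loses no constant, which the sharp bound requires.

**Lemma 3:** (a) If $tr\,\Omega\le1$, then $\Phi(\Omega)\le R_N^{lin}(P)$ and $\Phi(\Omega)\le10R_N^*(P)$.

(b) There are $s\ge\sqrt d$ and $j\ge1$ with $s+j\le\sqrt d+7$ such that, for every unit vector $\mathbf v$, the matrix
$$J=s(s+j)I-s^2\mathbf v\mathbf v^T \tag{5}$$
satisfies $\Phi(J^{-1})\le R_N^*(P)$.

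**Proof:** See the appendix. $\square$

**Proof of Theorem 2:** Let $\mathbf w^*$ be a multiple of the unit vector $\mathbf v$. By (1), for fixed $X$,
$$\left\langle(\hat{\mathbf w}_\lambda-\mathbf w^*)(\hat{\mathbf w}_\lambda-\mathbf w^*)^T\right\rangle_{\mathbf e}\preceq BB^T,\qquad B=(A+\lambda I)^{-1}\left[\lambda\mathbf v,\ A^{1/2}\right]. \tag{6}$$
Take any $s\ge\sqrt d$ and $j\ge1$, and define $J$ by (5). We claim that
$$BB^T\preceq\frac{(s+j)^2}4\,(J+A)^{-1}. \tag{7}$$

Write $b=s(s+j)$. For $t\in\mathbb R$ and $\mathbf z\in\mathbb R^d$, let $\mathbf y=B\binom t{\mathbf z}$, $c=\mathbf v^T\mathbf y$ and $\boldsymbol\xi=A^{1/2}\mathbf y$. Multiplying $(A+\lambda I)\mathbf y=\lambda t\mathbf v+A^{1/2}\mathbf z$ by $\mathbf y^T$ gives
$$\lambda\|\mathbf y\|^2=\lambda tc+\mathbf z^T\boldsymbol\xi-\|\boldsymbol\xi\|^2 .$$
We substitute this and maximize over $c$ and $\boldsymbol\xi$:
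$$\mathbf y^T(J+A)\mathbf y=\left(btc-s^2c^2\right)+\left(\frac b\lambda\mathbf z^T\boldsymbol\xi-\frac{b-\lambda}\lambda\|\boldsymbol\xi\|^2\right)\le\frac{b^2t^2}{4s^2}+\frac{b^2\|\mathbf z\|^2}{4\lambda(b-\lambda)} .$$
The concave function $\lambda(b-\lambda)$ is at least $s^2$ at $\lambda=1$ and at $\lambda=s^2$, hence on $[1,d]$. Therefore $\|(J+A)^{1/2}B\|^2\le b^2/(4s^2)$, which is (7).

Taking traces and averaging over $X$, the expected error at $\mathbf w^*$ is at most $\frac14(s+j)^2\Phi(J^{-1})$. For the first bound take $s=\sqrt d$ and $j=1$. Then
$$tr\,J^{-1}=\frac{d-1}{d+\sqrt d}+\frac1{\sqrt d}=1,$$
and Lemma 3(a) applies. The second bound follows from Lemma 3(b). $\square$

Lemma 3(a) with $\Omega=I/d$, together with Jensen's inequality, also gives
$$R_N^*(P)\ge\frac1{10}\left(1+\frac N{d\sigma^2}\right)^{-1}. \tag{8}$$

These results describe the gain as follows.

- At every noise level, $\sup_N\rho_N^{lin}=\lim_N\rho_N^{lin}=(1+\sqrt d)^2/4$ and $\sup_N\rho_N=d/4+O(\sqrt d)$.
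- For $N\ge2d\ln d$, $\rho_N$ is within absolute constants of $\min\left(d,\ 1+\frac N{d\sigma^2}\right)$. The lower bound follows from Theorem 1(a). The upper bound follows from Theorem 2 and from (8), since the zero hypothesis has risk 1.
- The rescaling in (1) does not matter as $N\to\infty$. With $a=\lambda\sigma^2/N$ we have $\mathbf w_\alpha-\mathbf w^*=(1+a)(\hat{\mathbf w}_\lambda-\mathbf w^*)+a\mathbf w^*$, and $a^2/R_N^*(P)\to0$ uniformly in $P$ by (8). So $\mathbf w_\alpha$ itself obeys Theorem 2 up to a factor $1+o(1)$.

### 4.1 The Number of Training Examples

A factor of order $d$ in the error can always be repaid by a logarithmic factor in the number of examples, and this much is necessary.

**Theorem 3:** Let $d\ge2$, $\sigma>0$, $0<\epsilon\le1/100$ and $\Lambda=\ln(d/\epsilon)/\ln(1/\epsilon)$.

(a) For every $P$ and $N$ with $R_N^*(P)\le\epsilon$, the solution (1) with $\lambda=1$ has risk at most $\epsilon$ on any $N'\ge100\Lambda N$ examples.

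(b) There are $P$ and $N$ with $R_N^*(P)\le\epsilon$ such that every covariance-only learner with $N'$ examples and $K$ extra inputs, where $N'+K\le\Lambda N/2$, has risk greater than $\epsilon$ on some $P_O$.

**Proof:** (a) Let $A'$ be the matrix $A$ formed from $N'$ inputs. By (6) and $\mathbf v\mathbf v^T\preceq I$, the risk is at most $\langle tr\,(I+A')^{-1}\rangle$. This bound does not increase with $N'$.

Put $\beta=10\epsilon\le\sqrt\epsilon$. If $tr\,\Omega=t>1$, then $(\Omega^{-1}+A)^{-1}\preceq t(t\Omega^{-1}+A)^{-1}$. So Lemma 3(a) gives, for every $\Omega\succ0$,
$$\Phi(\Omega)\le\beta\max(1,tr\,\Omega)\le\beta(1+tr\,\Omega).$$
Let $A_1,\dots,A_k$ come from independent blocks of $N$ inputs. Set $\Omega_0=25I$ and $\Omega_i=(\Omega_{i-1}^{-1}+A_i)^{-1}$. Since $A_i$ is independent of $\Omega_{i-1}$, induction gives
$$\left\langle tr\left(\tfrac1{25}I+A_1+\dots+A_k\right)^{-1}\right\rangle\le25d\beta^k+\frac\beta{1-\beta}.$$
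For $N'=25kN$, the matrix $I+A'$ is a sum of 25 matrices distributed as the one in parentheses. The trace of the inverse is convex, so
$$\left\langle tr\,(I+A')^{-1}\right\rangle\le d\beta^k+\frac\beta{25(1-\beta)}\le d\epsilon^{k/2}+\frac\epsilon2 .$$
Take $k=\lceil2\ln(2d/\epsilon)/\ln(1/\epsilon)\rceil$, which is at most $4\Lambda$.

(b) Take the oblique distribution with $p_N=\epsilon/7$ and $\delta=1/(8\Lambda N)$. For large $N$ these values are allowed and $\kappa\le\epsilon/2$, so (3) gives $R_N^*(P)\le\epsilon$.

Let $n=N'+K\le\Lambda N/2$. Since $\epsilon/7\ge\epsilon^{3/2}$ and $\epsilon^\Lambda=\epsilon/d$,
$$d\,p_n\ge d\,\epsilon^{3\Lambda/4}=(d/\epsilon)^{1/4}\epsilon\ge3.7\epsilon .$$
Lemma 1 gives the lower bound $\frac78\cdot\frac{3.7\epsilon}{2+3.7\epsilon}>1.5\epsilon$. $\square$

## 5 A Method to Obtain the Gain from Extra Inputs

In this section the learner has $K$ extra inputs drawn from the input distribution, and may look at each of them.

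Consider first the example. The learner behind (3) returns the linear function that fits the sign-corrected average label at each observed pair of common inputs, and is zero at the other pairs. It needs only the list of common inputs, which can be recognized by their length. If all $d$ pairs occur among the $N+K$ inputs we run this learner, and otherwise we return 0. On every $P_O$ the risk is at most
$$2\gamma p_N+\kappa+d\,p_{N+K}. \tag{9}$$
For the distribution of Theorem 3(b), this is at most $2\epsilon$ once $N+K\ge\Lambda N$. Table 1 gives the bounds for the distribution of Theorem 1(a).

| The learner knows | Risk on the worst $P_O$ |
|---|---|
| the covariance, and $P$ up to the matrix $O$ | at least $1/4$ |
| the same, and $N$ extra inputs | at most $12/d$ |
| the input distribution | at most $11/d$ |

Table 1: Bounds on the best risk in the example, for $N\ge2d\ln d$ and $\sigma^2\le N/d^2$.

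When all pairs occur and no rare input does, this learner is the limit as $\alpha\downarrow0$ of the extra-input solution in section 6 of [3], because the augmented error then separates over the $d$ pairs. On this event the sample covariance of the extra inputs provides the gain, and the exact covariance cannot.

For a general $P$, we learn the penalty from the extra inputs by matrix multiplicative weights [11, 1]. For $\Omega\succ0$ with $tr\,\Omega=1$, let $C=(\Omega^{-1}+A)^{-1}$ and
$$\mathbf w(\Omega)=\frac{CX\mathbf f}{\sigma^2},\qquad F(\Omega,A)=\Omega^{-1}C^2\Omega^{-1}+tr(CAC)\,I .$$
Split $K=TN$ extra inputs into $d\times N$ blocks $Z_1,\dots,Z_T$. Starting from $H_0=0$, compute
$$W_t=\frac{e^{H_{t-1}}}{tr\,e^{H_{t-1}}},\qquad\Omega_t=\frac{W_t+I/d}2,\qquad F_t=F\!\left(\Omega_t,\frac{Z_tZ_t^T}{\sigma^2}\right),\qquad H_t=H_{t-1}+\frac{F_t}{2d}.$$
Return $\bar{\mathbf w}=\frac1T\sum_t\mathbf w(\Omega_t)$.

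**Theorem 4:** For every $P$, and every $K$ that is a positive multiple of $N$,
$$R_N(\bar{\mathbf w},P)\le40R_N^*(P)+\frac{2Nd\ln d}K .$$

**Proof:** Let $\mathbf w^*$ be a multiple of the unit vector $\mathbf v$. Given $X$, the estimator $\mathbf w(\Omega)$ has bias $-C\Omega^{-1}\mathbf w^*$ and variance $tr(CAC)$. Its expected error is thus at most $\mathbf v^TF(\Omega,A)\mathbf v$.

We also have $tr(\Omega F)=tr\,C\le1$. Since $\Omega_t\succeq I/(2d)$, it follows that $0\preceq F_t\preceq2dI$. The Golden–Thompson inequality $tr\,e^{H+G}\le tr(e^He^G)$, the bound $e^x\le1+2x$ on $[0,1]$, and $W_t\preceq2\Omega_t$ give
$$\ln tr\,e^{H_t}\le\ln tr\,e^{H_{t-1}}+\frac2d\,tr(\Omega_tF_t).$$
Summing over $t$ and using $\mathbf v^TH_T\mathbf v\le\ln tr\,e^{H_T}$,
$$\frac1T\sum_t\mathbf v^TF_t\mathbf v\le\frac{2d\ln d}T+\frac4T\sum_ttr(\Omega_tF_t).$$
Both $Z_t$ and $X$ are independent of $\Omega_t$, and they have the same distribution. By convexity, the expectation of the left side bounds the error of $\bar{\mathbf w}$. On the right, $\langle tr(\Omega_tF_t)\rangle=\langle\Phi(\Omega_t)\rangle\le10R_N^*(P)$ by Lemma 3(a). $\square$

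## 6 Extensions

One might hope to close the gap by augmenting with higher moments, or by using nonlinear hypotheses. We measure the excess error of a general hypothesis $g$ by $\int(g(\mathbf x)-\mathbf w^{*T}\mathbf x)^2dP$. Informed learners gain nothing from such hypotheses, since they can project onto the linear functions. The lower bounds survive as well, at the price of longer rare inputs.

**Theorem 5:** Fix any integer $m\ge2$. Theorems 1(b) and 3(b) remain true if the covariance-only learner is also told all moments of the input distribution up to order $m$, and may return a nonlinear hypothesis.

**Proof:** See the appendix. $\square$

Theorem 2 also holds for a given set of test inputs $Y_{d\times M}$, with error $\frac1M\|Y^T(\hat{\mathbf w}-\mathbf w^*)\|^2$ and targets in the unit ball. Indeed, (6), (7) and the Bayes bounds in the appendix are matrix inequalities, so we may multiply by $YY^T/M$ before taking the trace. That proof uses neither the independence nor the covariance of the training inputs.

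## 7 Conclusions and Future Work

For bounded linear targets with Gaussian noise, we have found how far the augmented solution can be improved. With the covariance alone, its worst ratio to the best informed linear learner cannot be lowered in the limit of many examples. With the input distribution, its risk can be lowered by a factor $d/4+O(\sqrt d)$ and its number of examples by a factor of order $\ln(d/\epsilon)/\ln(1/\epsilon)$. Both limits are sharp.

We have not determined how many extra inputs replace knowledge of an arbitrary distribution. If the informed risk is $\epsilon$, Theorem 4 reaches $O(\epsilon)$ with $K=O(Nd\ln d/\epsilon)$, while Theorem 3(b) shows only that reaching $\epsilon$ can require $N+K>\Lambda N/2$. Closing this gap is open.

## Appendix

**Proof of Lemma 3:** The error of a linear learner is an affine function of $\mathbf w^*\mathbf w^{*T}$. Let $\omega_i$ be the eigenvalues of $\Omega$, and give $\mathbf w^*$ the coordinates $\pm\sqrt{\omega_i}$ in an eigenbasis, with independent fair signs. This prior lies in the unit ball. It gives a linear learner the same average error as the prior $\mathcal N(0,\Omega)$, whose posterior covariance is $(\Omega^{-1}+A)^{-1}$. Hence $\Phi(\Omega)\le R_N^{lin}(P)$.

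For general learners we use the van Trees inequality [12, 6]. In our model it states that if $\mathbf w^*$ has a continuously differentiable, compactly supported density with finite Fisher information matrix $J$, then for each $X$ every learner satisfies
$$\left\langle(\hat{\mathbf w}-\mathbf w^*)(\hat{\mathbf w}-\mathbf w^*)^T\right\rangle_{\mathbf w^*,\mathbf e}\succeq(J+A)^{-1}.$$
If the support lies in the unit ball, it follows that $\Phi(J^{-1})\le R_N^*(P)$.

On $\mathbb R^k$, take the density proportional to $(1-\|\mathbf z\|^2/r^2)_+^a$ with $a=1+\sqrt{1+k/2}$. The variable $t=\|\mathbf z\|^2/r^2$ has the Beta$(k/2,a+1)$ distribution. So the Fisher information matrix is $I$ times
$$\frac{4a^2}{kr^2}\left\langle\frac t{(1-t)^2}\right\rangle=\frac{a(2a+k)}{(a-1)r^2}=\frac{j_k^2}{r^2},\qquad j_k=\sqrt{k+2}+\sqrt2 .$$

For (a), use independent one-dimensional densities with $r^2=\omega_i$ along the eigenvectors of $\Omega$. Then $J=j_1^2\Omega^{-1}\preceq10\,\Omega^{-1}$, so $\Phi(J^{-1})\ge\Phi(\Omega)/10$.

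For (b), let $j=j_1$ and $s^2=j_1^2+j_{d-1}^2$. Use the one-dimensional density with $r^2=j/s$ along $\mathbf v$, and independently the $(d-1)$-dimensional density with $r^2=1-j/s$ orthogonal to $\mathbf v$. The support lies in the unit ball. The Fisher information is $sj$ along $\mathbf v$ and $(s^2-j^2)/(1-j/s)=s(s+j)$ orthogonal to it, which is (5). Finally, $1\le j<3.2$ and
$$d\le s^2\le d+13+2\sqrt{3d}\le(\sqrt d+3.7)^2 .\qquad\square$$

**Proof of Theorem 5:** Let $\tau\le1/4$ and $\delta\le q/(2d)$, and let $\mu$ be the measure carried by the common inputs. We build the rare inputs from two measures $\nu_0$ and $\nu_1$, each of mass $\delta/2$. Let $\nu_0$ be uniform on a centered sphere, with second moment matrix $(1-2\tau)I$. Its radius exceeds the length of the common inputs.

We find $\nu_1$ by the usual duality argument for truncated moment problems [10]. Write $\bar h$ for the average of a polynomial $h$ over the unit sphere. Define a linear functional $\Gamma$ on polynomials of degree at most $2m$ as follows: $\Gamma(1)=\delta/2$, $\Gamma$ vanishes on homogeneous polynomials of odd degree, and
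$$\Gamma(h)=c_k\bar h-\int h\,d\mu\qquad\text{for $h$ homogeneous of degree $2k$, }\ 1\le k\le m .$$
We choose the $c_k$ in turn so that $\Gamma(h)>0$ for every nonzero nonnegative $h$.

Take $c_1=2\tau d$. Then $\Gamma(\mathbf x\mathbf x^T)=2\tau I-\tau L^2\succ0$. Up to degree 2, $\Gamma$ is therefore integration against a multiple of a nondegenerate Gaussian, and has the required property.

Suppose the property holds up to degree $2k-2$. Consider the compact set of nonnegative polynomials $h$ of degree at most $2k$ and norm 1, and let $h_{2k}$ be the homogeneous part of degree $2k$. On this set $\Gamma(h)=\Gamma_0(h)+c_k\bar h_{2k}$, where $\Gamma_0$ does not involve $c_k$, and $h_{2k}\ge0$. If $\bar h_{2k}=0$, then $h_{2k}=0$. The nonnegative polynomial $h$ then has degree at most $2k-2$, so $\Gamma_0(h)>0$. Thus $\bar h_{2k}$ is bounded away from zero on the compact subset where $\Gamma_0\le0$, and any large $c_k$ works.

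Now consider the convex cone generated by evaluations at nonzero points whose length differs from that of the common inputs. These points are dense. If $\Gamma$ were outside the cone, separation would give a nonzero nonnegative $h$ with $\Gamma(h)\le0$. Hence $\Gamma$ is integration against a measure $\nu_1$ on finitely many such points.

Let $P$ be $\mu+\nu_0+\nu_1$, with the remaining mass at the origin. It is oblique, and its moments up to order $2m$ are invariant under orthogonal maps. These moments say nothing about $O$, so Lemma 1 applies to learners that know them.

If a learner returns a general hypothesis $g$, let $\hat{\mathbf w}^T\mathbf x$ be the projection of $g$ onto the linear functions in $L^2(\nu_0)$. (If $g\notin L^2(\nu_0)$, its error is infinite.) This projection does not use $O$, and $P_O\ge\nu_0$. Therefore
$$\int(g-\mathbf w^{*T}\mathbf x)^2dP_O\ge(1-2\tau)\|\hat{\mathbf w}-\mathbf w^*\|^2,$$
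and Lemma 1 holds with the extra factor $1-2\tau$.

In the proof of Theorem 1(b), take $\tau=N^{-1/4}$. Then $1-2\tau\to1$ and $\kappa=o(p_N)$, so the limit is unchanged. In the proof of Theorem 3(b), take $\tau=1/10$ and $N$ large enough that $\kappa\le\epsilon/2$. The lower bound exceeds $0.8\cdot1.5\epsilon>\epsilon$. $\square$
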